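# A Short Proof of the Minimax Redundancy Formula for Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst case minimax redundancy is the number of extra code symbols that the best code spends on its least favorable string. Jacquet and Szpankowski evaluated it for Markov sources by enumerating Markov types. We give a proof without enumeration. For a fixed alphabet size $m\ge2$ and a fixed order $r\ge1$, we write the Shtarkov sum $D_n$ as an expectation under the Krichevsky–Trofimov mixture. Bounded convergence then gives $D_n\sim A_m^r(n/2\pi)^{m^r(m-1)/2}$ in a few lines. We also prove directly that integer code lengths add $\log_q((q-1)/\ln q)+o(1)$ to the redundancy of a $q$-ary code. Finally, we show that the relative error in the formula for $D_n$ has exact order $n^{-1/2}$. These results correct three points in the original paper: the error $O(1/n)$ stated there is false, its coding term is that of $m$-ary codes, and the constant $A_2^1$ is $8G$ rather than $16G$, where $G$ is Catalan's constant.

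**Index terms:** Minimax redundancy, Markov sources, Shtarkov sum, Krichevsky–Trofimov mixture, distribution modulo one.

## 1 Introduction

Good universal codes for a parametric class share the same leading term of redundancy, so comparing them requires the constant term. For Markov sources this constant is usually reached through a delicate analysis, because the transition counts of a string are linked to one another and some may be very small. We show that both difficulties disappear when the source is drawn at random.

We first fix the notation. Let $\mathcal A=\{1,\dots,m\}$, and call the words $w\in\mathcal A^r$ *contexts*. A source in the class $\mathcal M_r$ consists of an arbitrary law for the first $r$ symbols and an array $p=(p_{wj})$, where $p_{wj}$ is the probability that the symbol $j$ follows the context $w$. For a string $x\in\mathcal A^n$, let $k_{wj}$ count the occurrences of $wj$. Put $k_w=\sum_jk_{wj}$ and $N=n-r=\sum_wk_w$. The maximum likelihood of $x$ and the *Shtarkov sum* [9] are

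$$
\hat P(x)=\sup_{P\in\mathcal M_r}P(x)=\prod_w\frac{\prod_jk_{wj}^{k_{wj}}}{k_w^{k_w}},
\qquad D_n=\sum_{x\in\mathcal A^n}\hat P(x),
$$

with $0^0=1$. We allow a code alphabet of any size $q\ge2$ and write $\log=\log_q$. The *worst case minimax redundancy* is

$$
R_n^*=\min_{\ell}\max_{x\in\mathcal A^n}\,[\ell(x)+\log\hat P(x)],
$$

where $\ell$ ranges over the length functions of uniquely decipherable $q$-ary codes.

Our goal is the main result of Jacquet and Szpankowski [2, Theorems 2 and 3], which gives the asymptotics of $D_n$ and $R_n^*$. For every positive distribution $Q$ we have $D_n=\mathbf E_Q[\hat P/Q]$. If $Q$ is the Krichevsky–Trofimov mixture, then the ratio $\hat P/Q$, divided by $n^{m^r(m-1)/2}$, is bounded over *all* strings and converges almost surely. This determines the constant for all orders at once. Three points of [2] are incorrect as printed, including the remainder term. We prove their correct forms and list the differences in Section 2.3.

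The proof in [2] counts the strings of each type through Eulerian paths and multidimensional contour integrals, and then replaces a lattice sum by an integral. It sketches the case $r>1$ and takes the effect of integer code lengths from Drmota and Szpankowski [1]. Rissanen [7] had expressed the constant through the Fisher information under regularity conditions. The closest work to ours is that of Takeuchi, Kawabata and Barron [11] (see also [10]), who obtain $\log D_n$ up to $o(1)$ from a modified Jeffreys mixture. Their mixture must be nearly optimal on every string, which calls for Laplace approximation and special treatment of the boundary. We need only a bounded ratio, so we avoid both steps.

Several of our ingredients are known. The mixture comes from [4], and the boundedness of the ratio is a standard tool in context-tree weighting [3, 12]. Xie and Barron [13] studied the ratio by Stirling's formula for memoryless sources. Roos [8] treated Shtarkov sums as expectations in order to estimate them by simulation. The reduction of the coding term to distribution modulo one is from [1], and Merhav and Szpankowski [6] used complex powers of transition probabilities for the corresponding question about a known source. We assume no result of these papers. Beyond basic probability, we use only Dirichlet's integral, Stirling's formula, the ergodic theorem for finite chains, the Kraft–McMillan theorem and Weyl's criterion.

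Section 2 derives the basic identity and states the results. Section 3.1 proves the redundancy formula. Sections 3.2 and 3.3 are needed only for the exact order of the remainder.

## 2 Main Results

Throughout, $\alpha=(m-1)/2$ and $d=m^r(m-1)$. The letters $c$ and $C$ denote positive constants that depend only on $m$ and $r$ and may change from line to line. For fixed $a\ge0$ we use Stirling's formula in the form

$$
g_a(k):=\frac{\Gamma(k+a+\frac12)}{\sqrt{2\pi}\,(k/e)^k}=k^a+O\big((k+1)^{a-1}\big),\qquad k=0,1,2,\dots\tag{1}
$$

### 2.1 Memoryless Sources

Consider first a single probability vector $(p_1,\dots,p_m)$ and symbol counts $k_1,\dots,k_m$ with sum $k$. Dirichlet's integral is

$$
\int\prod_jp_j^{k_j-1/2}\,dp_1\cdots dp_{m-1}=\frac{\prod_j\Gamma(k_j+\frac12)}{\Gamma(k+\frac m2)}.
$$

By the definition of $g_a$, the maximum likelihood $k^{-k}\prod_jk_j^{k_j}$ divided by this integral is exactly

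$$
(2\pi)^{-\alpha}\,\frac{g_\alpha(k)}{\prod_jg_0(k_j)}.\tag{2}
$$

A Markov source contributes one such factor for each context.

### 2.2 A Random Markov Source

Write $dp=\prod_w\prod_{j<m}dp_{wj}$. Draw $p$ with density $Z^{-1}\prod_{w,j}p_{wj}^{-1/2}$, where $Z=(\pi^{m/2}/\Gamma(m/2))^{m^r}$. The rows of $p$ are then independent Dirichlet$(\frac12,\dots,\frac12)$ vectors. Choose $X_1^r$ uniformly and independently of $p$, and generate $X_{r+1},X_{r+2},\dots$ according to $p$. We write $\mathbf E$ for expectation in this experiment and $\mathbf E_p$ for expectation given $p$.

Almost surely all $p_{wj}$ are positive. The successive contexts then form an irreducible Markov chain, with transition matrix $\mathbf P$ and positive stationary distribution $\mu=\mu(p)$.

The law of $X_1^n$ is the Krichevsky–Trofimov mixture

$$
Q(x)=\frac1{m^rZ}\int\prod_{w,j}p_{wj}^{k_{wj}-1/2}\,dp.
$$

Applying (2) to each row gives our basic identity

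$$
\frac{\hat P(x)}{Q(x)}=m^rZ\Big(\frac N{2\pi}\Big)^{d/2}U_nV_n,
\qquad U_n=\prod_w\frac{g_\alpha(k_w)}{N^\alpha},
\qquad V_n=\prod_{w,j}\frac1{g_0(k_{wj})}.\tag{3}
$$

Multiplying by $Q(x)$ and summing over $x$, we obtain

$$
D_n=m^rZ\Big(\frac N{2\pi}\Big)^{d/2}\,\mathbf E[U_nV_n].\tag{4}
$$

### 2.3 Minimax Redundancy for Markov Sources

Put $f(u)=\prod_wu_w^\alpha$ and define

$$
A_m^r=m^rZ\,\mathbf E f(\mu)=m^r\int\prod_w\mu_w(p)^{(m-1)/2}\prod_{w,j}p_{wj}^{-1/2}\,dp.\tag{5}
$$

This constant is positive and finite, since $0<f(\mu)\le1$.

In [2] the constant is an integral over the polytope $\mathcal K$ of nonnegative arrays $y=(y_{wj})$ that have total mass one and conserve flow. Conservation means that, for each $w$, the outflow $y_w=\sum_jy_{wj}$ equals the sum of the $y_{vj}$ for which $vj$ ends in $w$. We normalize Lebesgue measure $dy$ on $\mathcal K$ as a sum over types requires: the lattice of flow-conserving integer arrays of total mass zero has covolume one.

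**Theorem 1** *Fix $m\ge2$, $r\ge1$ and $q\ge2$, and let $n\to\infty$.*

(i) *The Shtarkov sum satisfies $D_n\sim A_m^r\,(n/2\pi)^{d/2}$.*

(ii) *The worst case minimax redundancy of $q$-ary codes is*

$$
R_n^*=\log D_n+\log\frac{q-1}{\ln q}+o(1)
=\frac d2\log\frac n{2\pi}+\log A_m^r+\log\frac{q-1}{\ln q}+o(1).
$$

(iii) *The constant (5) equals the integral of [2], that is,*

$$
A_m^r=m^r\int_{\mathcal K}F(y)\prod_w\frac{\sqrt{y_w}}{\prod_j\sqrt{y_{wj}}}\,dy,
\qquad F(y)=\sum_w\det\nolimits_{ww}(\mathbf I-\mathbf P).
$$

*Here $\mathbf P$ is built from $p_{wj}=y_{wj}/y_w$, and $\det_{ww}$ is the minor that omits row and column $w$.*

**Theorem 2** *For all fixed $m\ge2$ and $r\ge1$ there are $c,C>0$ such that, for all large $n$,*

$$
1+\frac c{\sqrt n}\ \le\ \frac{D_n}{A_m^r\,(n/2\pi)^{d/2}}\ \le\ 1+\frac C{\sqrt n}.
$$

As an example, take $m=2$ and $r=1$. With $a=p_{12}$ and $b=p_{21}$ we have $\mu=(b,a)/(a+b)$. Substituting $a=1-u^2$, $b=1-v^2$ and passing to polar coordinates gives

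$$
\begin{aligned}
A_2^1&=2\int_0^1\!\!\int_0^1\frac{da\,db}{(a+b)\sqrt{(1-a)(1-b)}}
=8\int_0^1\!\!\int_0^1\frac{du\,dv}{2-u^2-v^2}\\
&=8\int_0^{\pi/4}\ln\frac{(2\cos\theta)^2}{2\cos2\theta}\,d\theta=8G\approx7.3277.
\end{aligned}
$$

The last step uses the classical values $\int_0^{\pi/4}\ln(2\cos\theta)\,d\theta=G/2$ and $\int_0^{\pi/2}\ln(2\cos\theta)\,d\theta=0$.

**Remark.** Our statements differ from those of [2] in three places.

1. The relative error is given there as $O(1/n)$. Theorem 2 shows that this fails for every $m\ge2$ and $r\ge1$. The derivation in [2] applies to all types an estimate that requires every count to be of order $n$.
2. The coding term there is $-\ln\big(\frac{\ln m}{m-1}\big)/\ln m$, which is our term for $q=m$. For binary codes it is $-\log_2\ln2\approx0.5288$, whatever the source alphabet.
3. The value $A_2^1=16G$ comes from a prefactor $2$ in equation (18) of [2] that becomes $4$ in the next display. The general integral formula is unaffected.

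## 3 Analysis and Proofs

### 3.1 Proof of Theorem 1

#### 3.1.1 Proof of Theorem 1(i)

By (1) and $k_w\le N$, the variables $U_n$ and $V_n$ are bounded uniformly in $n$ and in the string. By the ergodic theorem, applied for each positive $p$, we have $k_{wj}/N\to\mu_wp_{wj}>0$ almost surely. Hence (1) gives $U_n\to f(\mu)$ and $V_n\to1$ almost surely. By bounded convergence,

$$
\mathbf E\,|U_nV_n-f(\mu)|\to0.\tag{6}
$$

Now (i) follows from (4) and (5). ∎

#### 3.1.2 Proof of Theorem 1(ii)

Let $Q^*=\hat P/D_n$ and fix a real $t$. The inequality $R_n^*\le\log D_n+t$ says that some code has $\ell(x)\le\lfloor t-\log Q^*(x)\rfloor$ for all $x$. By the Kraft–McMillan theorem this is equivalent to $\sum_xq^{-\lfloor t-\log Q^*(x)\rfloor}\le1$, that is, to

$$
\sum_xQ^*(x)\,q^{\langle t-\log Q^*(x)\rangle}\le q^t,\tag{7}
$$

where $\langle\cdot\rangle$ is the fractional part. We show that the law of $\log Q^*(x)$ under $Q^*$ tends to the uniform law modulo one. The left side of (7) then tends to $\int_0^1q^u\,du=(q-1)/\ln q$. So (7) eventually holds if $t>\log\frac{q-1}{\ln q}$ and eventually fails if $t<\log\frac{q-1}{\ln q}$, which proves (ii).

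By Weyl's criterion it is enough to prove that $\sum_xQ^*(x)\hat P(x)^{\mathrm i\xi}\to0$ for each real $\xi\ne0$. By (3), (4) and (6), this sum equals

$$
\frac{\mathbf E\big[f(\mu)\,\mathbf E_p\hat P(X_1^n)^{\mathrm i\xi}\big]}{\mathbf Ef(\mu)}+o(1).
$$

It therefore suffices to show that $\mathbf E_p\hat P(X_1^n)^{\mathrm i\xi}\to0$ for almost every $p$.

Let $\hat p^{(n)}$ be the array $(k_{wj}/k_w)$ of $X_1^n$. Almost surely it is defined for large $n$ and tends to $p$. If $X_1^{n+1}$ ends in $wj$, then evaluating the likelihood of each of $X_1^n$ and $X_1^{n+1}$ at the maximizer for the other gives

$$
\hat p^{(n)}_{wj}\le\frac{\hat P(X_1^{n+1})}{\hat P(X_1^n)}\le\hat p^{(n+1)}_{wj}.
$$

The ratio is thus $p_{wj}+o(1)$ almost surely. Define a row vector $a_n$ by

$$
a_n(w)=\mathbf E_p\big[\hat P(X_1^n)^{\mathrm i\xi}\,\mathbf 1\{X_1^n\text{ ends in }w\}\big].
$$

The Markov property and bounded convergence give $a_{n+1}=a_n\mathbf M+o(1)$, where $\mathbf M$ is $\mathbf P$ with each nonzero entry $p_{wj}$ replaced by $p_{wj}^{1+\mathrm i\xi}$.

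From any context, the two continuations $1\,1^r$ and $2\,1^r$ lead to the same context $1^r$. The ratio of their probabilities is a rational function of $p$. It is nonconstant, since it equals $p_1/p_2$ when all rows equal $(p_1,\dots,p_m)$. Its level sets are therefore null, and for almost every $p$ the two paths contribute to the same entry of $\mathbf M^{r+1}$ with different phases.

For such $p$, every row of $\mathbf M^{r+1}$ has absolute sum at most some $\gamma<1$. Hence $\|a_{n+r+1}\|_1\le\gamma\|a_n\|_1+o(1)$. Since $\|a_n\|_1\le1$, taking upper limits shows that $a_n\to0$, as required. ∎

#### 3.1.3 Proof of Theorem 1(iii)

This is a change of variables. Let $s=1^r$. Define a linear map $\Lambda$ by letting $(\Lambda y)_s$ be the total mass of $y$ and, for $w\ne s$, letting $(\Lambda y)_w$ be the outflow minus the inflow at $w$. Then $\mathcal K=\{y\ge0:\Lambda y=e_s\}$, where $e_w$ denotes a unit vector.

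The loop at $s$ is mapped to $e_s$, and a path from $w\neq s$ to $s$ is mapped to $e_w$ plus an integer multiple of $e_s$. So $\Lambda$ maps the integer arrays onto the integer vectors. Our normalization is therefore $dy=\delta(\Lambda y-e_s)\prod_{w,j}dy_{wj}$, with $\delta$ the Dirac measure.

Substitute $y_{wj}=u_wp_{wj}$, so that $\prod dy_{wj}=\prod_wu_w^{m-1}\,du\,dp$. Then $\Lambda y=u\mathbf B$, where $\mathbf B$ is $\mathbf I-\mathbf P$ with column $s$ replaced by ones. The equation $u\mathbf B=e_s$ has the unique solution $u=\mu$, so $\mathbf B$ is invertible.

The rows of $\mathbf I-\mathbf P$ sum to zero, so all cofactors in row $w$ equal $\det_{ww}(\mathbf I-\mathbf P)$, which is nonnegative by diagonal dominance. Expanding along column $s$ gives $|\det\mathbf B|=F$. Integrating out $u$, we find

$$
F(y)\,dy=\prod_w\mu_w^{m-1}\,dp,\qquad y_{wj}=\mu_wp_{wj}.
$$

The remaining factor of the integrand in (iii) is $\prod_w\mu_w^{-(m-1)/2}\prod_{w,j}p_{wj}^{-1/2}$, and we recover (5). ∎

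### 3.2 Two Useful Lemmas

For Theorem 2 we estimate how fast $U_n$ and $V_n$ converge. The first lemma, which serves for $U_n$, uses a standard hitting time argument (see [5] for background). For positive $p$ put

$$
L=L(p)=\frac r{\max_j\prod_wp_{wj}}.
$$

The maximum is at least the geometric mean of the terms $j=1,2$. Hence $1\le L\le r\prod_{w,j}p_{wj}^{-1/2}$, and Dirichlet's integral gives

$$
\mathbf E\sqrt L\le\sqrt r\;\mathbf E\prod_{w,j}p_{wj}^{-1/4}<\infty.\tag{8}
$$

**Lemma 1** *For every positive $p$ and every context $w$,*

$$
|\mathbf E_pk_w-N\mu_w|\le2L,\qquad
\mathbf E_p(k_w-N\mu_w)^2\le8L(N\mu_w+L),\qquad
\mathbf E_p\big(\sqrt{k_w}-\sqrt{N\mu_w}\big)^2\le16L.
$$

**Proof.** Let $W_t=X_{t+1}^{t+r}$ and $\eta_t=\mathbf 1\{W_t=w\}-\mu_w$, so that $k_w-N\mu_w=\sum_{0\le t<N}\eta_t$. Let $j$ attain the maximum in $L$, and let $\tau$ be the first $t\ge0$ with $W_t=j^r$. From any context, repeating the symbol $j$ leads to $j^r$ in at most $r$ steps through distinct contexts. This has probability at least $\prod_vp_{vj}=r/L$, so $\tau$ has mean at most $L$ from every start.

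Put $b_T(v)=\mathbf E_p[\sum_{t<T}\eta_t\mid W_0=v]$. The sums of $\eta_t$ over $[0,T)$ and over $[\tau,\tau+T)$ differ by at most $\tau$. The strong Markov property thus gives $|b_T(v)-b_T(j^r)|\le L$. Since $\sum_v\mu_vb_T(v)=0$, it follows that $|b_T(v)|\le2L$ for all $v$ and $T$. This proves the first bound.

Next, $(\sum_{t<N}\eta_t)^2\le2\sum_{t<N}\eta_t\sum_{t\le t'<N}\eta_{t'}$. Conditioning on $W_t$ gives the second bound:

$$
\mathbf E_p(k_w-N\mu_w)^2\le4L\sum_{t<N}\mathbf E_p|\eta_t|\le4L(\mathbf E_pk_w+N\mu_w)\le8L(N\mu_w+L).
$$

For the third, take $a=k_w$ and $b=N\mu_w$. Use $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$ if $b\ge L$, and $(\sqrt a-\sqrt b)^2\le a+b$ otherwise. ∎

The second lemma controls the small counts that keep $V_n$ away from one.

**Lemma 2** *For all $w$, $j$ and $N\ge1$,*

$$
\mathbf E\,\frac{\sqrt{k_w+1}}{k_{wj}+1}\le C.
$$

**Proof.** Put $z_{vl}=k_{vl}+\frac12$, $z_v=k_v+\frac m2$ and $\bar p_{vl}=z_{vl}/z_v$. Dirichlet's integral shows that $\bar p=\mathbf E[p\mid X_1^n]$.

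If the symbol $l$ leads from the context $v$ to $v'$, then $k_{v'}\ge k_{vl}-1$, and so $z_{v'}\ge\max(k_{vl},1)\ge z_v\bar p_{vl}/2$. Apply this along a shortest path from a most frequent context to $w$. The first context has count at least $N/m^r$. The path has at most $r$ edges, all distinct and none leaving $w$. Therefore

$$
z_w\ge cN\prod_{v\ne w}\prod_l\bar p_{vl}.
$$

Since also $z_{wj}\ge\frac12$ and $\bar p_{wj}\ge c/N$, we obtain

$$
\frac{\sqrt{z_w}}{z_{wj}}=z_{wj}^{-1/4}\,\bar p_{wj}^{-3/4}\,z_w^{-1/4}
\le CN^{-1/4}\Big(\bar p_{wj}+\frac1N\Big)^{-3/4}\prod_{v\ne w}\prod_l\bar p_{vl}^{-1/4}.
$$

The right side is log-convex, hence convex, in $\bar p$. By the conditional Jensen inequality, its expectation can only increase when $\bar p$ is replaced by $p$.

The rows of $p$ are independent, and those with $v\ne w$ contribute a finite constant by (8). The density of $p_{wj}$ is $O(u^{-1/2})$ on $(0,\frac12]$, so

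$$
\mathbf E\Big(p_{wj}+\frac1N\Big)^{-3/4}\le C+C\int_0^\infty\Big(u+\frac1N\Big)^{-3/4}\frac{du}{\sqrt u}\le CN^{1/4}.
$$

Thus $\mathbf E[\sqrt{z_w}/z_{wj}]\le C$, which implies the lemma. ∎

### 3.3 Proof of Theorem 2

We have

$$
\mathbf E[U_nV_n]-\mathbf Ef(\mu)=\mathbf E[U_n-f(\mu)]+\mathbf E[U_n(V_n-1)].\tag{9}
$$

We show that the first term on the right is $o(N^{-1/2})$ and that the second lies between $cN^{-1/2}$ and $CN^{-1/2}$ for large $N$. Since $(N/n)^{d/2}=1+O(1/n)$, the theorem then follows from (4) and (5).

*The first term.* Write $k=(k_w)$. Because $\alpha\ge\frac12$ and $k_w\le N$, formula (1) gives

$$
|U_n-f(k/N)|\le\frac C{\sqrt N}\sum_w\frac1{\sqrt{k_w+1}}.\tag{10}
$$

The function $f$ is a polynomial in the variables $\sqrt{u_w}\in[0,1]$, hence Lipschitz in them. So (10) and the third bound of Lemma 1 yield

$$
\mathbf E_p|U_n-f(\mu)|\le C\sqrt{L/N}.\tag{11}
$$

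Now fix $p$. Since $f$ is bounded on the unit cube and smooth near $\mu$, we have $f(u)=f(\mu)+\nabla f(\mu)\cdot(u-\mu)+O(|u-\mu|^2)$ on the cube, with a constant depending on $p$. The first two bounds of Lemma 1 give $\mathbf E_pf(k/N)=f(\mu)+O(1/N)$. As every $k_w\to\infty$ almost surely, (10) shows that $\sqrt N\,\mathbf E_p[U_n-f(\mu)]\to0$. By (8) and (11) this convergence is dominated, so $\mathbf E[U_n-f(\mu)]=o(N^{-1/2})$.

*The second term, from above.* By (1) we have $|V_n-1|\le C\sum_{w,j}(k_{wj}+1)^{-1}$, and $U_n\le C\sqrt{(k_w+1)/N}$ for each $w$. Lemma 2 gives $\mathbf E[U_n(V_n-1)]\le CN^{-1/2}$.

*The second term, from below.* By concavity of the logarithm, for integers $h\ge0$,

$$
\ln\frac{g_0(h+1)}{g_0(h)}=\ln\Big(h+\frac12\Big)-\int_h^{h+1}\ln u\,du>0.
$$

Thus $g_0$ increases from $g_0(0)=1/\sqrt2$ to its limit $1$. With $s=1^r$, it follows that

$$
V_n-1\ge(\sqrt2-1)\,\mathbf 1\{k_{s1}=0\}.\tag{12}
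$$

Consider the arrays $p$ in which the loop probability $p_{s1}$ is at most $1/N$ and every other entry is at least $1/(2m)$. The density of $p$ is at least $Z^{-1}p_{s1}^{-1/2}$, so for large $N$ these arrays have probability at least $cN^{-1/2}$. Each of them has three properties:

- $L\le C$, as we see by taking $j=2$ in the definition of $L$.
- $f(\mu)\ge c$. Indeed, a shortest path to $w$ from a context of largest stationary probability uses no loop, so $\mu_w\ge m^{-r}(2m)^{-r}$.
- Given $p$, the event $k_{s1}=0$ has probability at least $(1-1/N)^N\ge\frac14$.

For these $p$ and large $N$, the bound (11) gives

$$
\mathbf E_p\big[U_n\mathbf 1\{k_{s1}=0\}\big]\ge\tfrac14f(\mu)-CN^{-1/2}\ge c.
$$

Integrating over $p$ and using (12), we obtain $\mathbf E[U_n(V_n-1)]\ge cN^{-1/2}$. This establishes all the estimates claimed after (9). ∎
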